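# The Leave-One-Out Error of a Stable Classifier Is Controlled by Its Average Inverse Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately leave-one-out (LOO) estimates the misclassification error of a classifier that thresholds a stable score. Suppose that deleting one of $n$ training points moves the score by about $\beta$. For bounded Lipschitz losses, the estimation error is known to be $\widetilde{\mathcal O}(\beta+n^{-1/2})$. The zero-one loss is discontinuous, and the general bounds available for it are of order $\sqrt\beta$, even when the margins have a bounded density. We remove this square root. For every distribution and every stable algorithm, with probability $1-\delta$, the error of LOO is at most a constant times
$$\sqrt{\frac{\log(1/\delta)}{n}}+\frac1n\sum_{i=1}^n\min\Big\{1,\frac{\beta\log(n/\delta)}{|m_i|}\Big\},$$
where the $m_i$ are the LOO margins. For $\delta\le1/n$, the second term is sharp up to a constant. As a consequence, for regularized support vector machines and logistic regression in proportional dimension, the guaranteed accuracy of LOO improves from $n^{-1/4}$ to $n^{-1/2}$. We also obtain a sharper margin bound for the training error and a dimension-free coverage guarantee for the jackknife.

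## 1 INTRODUCTION

Let $S=(Z_1,\ldots,Z_n)$ be an i.i.d. sample from a distribution $P$, and let $Z\sim P$ be an independent test point. An algorithm trained on $S$ gives each point $z$ a real score $g(S,z)$. In classification, $z=(x,y)$ and the score is the margin $yf_S(x)$ of the learned function $f_S$. The misclassification error and its leave-one-out (LOO) estimate are
$$R=\mathbb P\big(g(S,Z)\le0\mid S\big),\qquad \widehat R=\frac1n\sum_{i=1}^n\mathbf 1\{g(S^i,Z_i)\le0\},\tag{1}$$
where $S^i$ is $S$ with $Z_i$ deleted. We want to bound $|\widehat R-R|$, knowing only that one deletion changes the score by about $\beta$.

The estimate (1) is a basic tool for assessing and tuning classifiers. The regime $\beta\asymp n^{-1/2}$ is of particular interest. It includes kernel machines with regularization parameter $n^{-1/2}$, and regularized linear classifiers whose dimension is proportional to $n$.

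Rogers and Wagner (1978) ([RW78]) and Devroye and Wagner (1979) ([DW79]) proved that $\mathbb E(\widehat R-R)^2=\mathcal O(1/n+p)$, where $p$ is the probability that one deletion changes a prediction. See [KR99] and the survey [Lei25] for later developments. If the margin has a bounded density, then $p$ is typically of order $\beta$, and the resulting accuracy is $\sqrt\beta+n^{-1/2}$.

A second approach, due to Bousquet and Elisseeff (2002) ([BE02]), gives exponential tails. For a bounded loss that is itself uniformly $\beta$-stable, Feldman and Vondrák (2019) ([FV19]) and Bousquet et al (2020) ([BKZ20]) obtained the nearly optimal rate $\widetilde{\mathcal O}(\beta+n^{-1/2})$. The zero-one loss does not inherit stability from the score, so one replaces it by a ramp of width $\gamma$. This gives an error of order
$$\big(\text{fraction of margins in }[-\gamma,\gamma]\big)+\frac\beta\gamma\log n\log\frac1\delta+\sqrt{\frac{\log(1/\delta)}n}.\tag{2}$$
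When the first term is of order $\gamma$, the best width again gives $\sqrt\beta$, even if the logarithms are dropped.

In proportional dimension, Rahnama Rad et al (2020) ([RZM20]) and Zou et al (2024) ([ZARM24]) showed that LOO has mean squared error $\mathcal O(1/n)$ for smooth evaluation losses. The recent analysis [SCV26] also works through the stability of the evaluation loss. For the misclassification error of the same estimators, the general bounds above give only the accuracy $n^{-1/4}$.

This leaves the question of whether the discontinuity really costs a square root. We show that it does not. A ramp charges $\beta/\gamma$ to every sample. We prove that, up to one logarithm, a sample with margin $m$ needs to be charged only $\beta/|m|$. To our knowledge, no bound of this form was previously known.

**Our Contributions:**

- We bound $|\widehat R-R|$ by the sampling error plus a truncated average of inverse margins (Theorem 1). The average can be computed from the data. The only assumption is stability in a moment sense. The result contains the bound of [FV19] and improves (2) (Corollary 1).
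- We show that the charge for a given margin cannot be lowered by more than a constant when $\delta\le1/n$ (Theorem 2).
- We extend the bound to the entire distribution of the score (Theorem 3), which controls the training-conditional coverage of the jackknife (Corollary 2).
- We prove the root-$n$ rate for support vector machines and logistic regression in high dimension, with no model for the labels (Theorem 4).

### 1.1 Notations

We write $[n]=\{1,\ldots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For a possibly random set $B$, the quantity $P(B)$ is its mass under the data distribution. The letters $C,c$ denote positive constants that may differ between occurrences. They are universal, except in Theorem 4 and its proof.

## 2 LEAVE-ONE-OUT FOR STABLE SCORES

We allow an arbitrary threshold $t\in\mathbb R$. With $m_i=g(S^i,Z_i)$, define
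$$F(t)=\mathbb P(g(S,Z)\le t\mid S),\qquad \widehat F(t)=\frac1n\sum_{i=1}^n\mathbf 1\{m_i\le t\}.$$
Thus $R=F(0)$ and $\widehat R=\widehat F(0)$. The function $g$ is measurable and need not be symmetric in the sample.

Throughout, $n\ge8$, $\delta\in(0,1/2]$ and $\beta>0$. We put
$$L=\log(n/\delta),\qquad \psi(u)=\min\{1,\beta L/|u|\},\qquad\psi(0)=1.$$
The population and empirical *average inverse margins* are
$$M(t)=\mathbb E\big[\psi(g(S,Z)-t)\mid S\big],\qquad \widehat M(t)=\frac1n\sum_{i=1}^n\psi(m_i-t).$$
Both depend on the realized sample. Computing $\widehat M$ requires no fits beyond those of LOO.

> **Algorithm 1: LOO with an error bar**
>
> **Input:** sample $S$, threshold $t$, stability $\beta$, confidence parameter $\delta$
>
> 1. For each $i\in[n]$, train on $S^i$ and compute $m_i=g(S^i,Z_i)$.
> 2. Average $\mathbf 1\{m_i\le t\}$ and $\psi(m_i-t)$ over $i$.
>
> **Output:** $\widehat F(t)$ and $\widehat M(t)$

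## 3 MAIN RESULTS

We measure stability at an independent test point.

**Assumption 1** ($(\beta,q)$-stability). *For every $i\in[n]$, we have $\|g(S,Z)-g(S^i,Z)\|_q\le\beta$.*

We call $g$ *uniformly $\beta$-stable* if $|g(S,z)-g(S^i,z)|\le\beta$ for all $S$, $z$ and $i$. Assumption 1 is weaker. It allows a point to have a large effect on its own score, as happens in high dimension.

**Theorem 1.** *Suppose that Assumption 1 holds with $q\ge L$, and fix $t\in\mathbb R$. With probability at least $1-\delta$,*
$$|\widehat F(t)-F(t)|\le C\sqrt{\frac{\log(1/\delta)}n}+C\min\{M(t),\widehat M(t)\}.$$

To read off a rate, suppose that the realized sample satisfies $\mathbb P(|g(S,Z)-t|\le r\mid S)\le\phi r$ for all $r\ge\beta L$. Then
$$M(t)\le\int_0^1\min\Big\{1,\frac{\phi\beta L}s\Big\}\,ds\le\frac1n+\phi\beta L\log n.\tag{3}$$
Hence the error is $\widetilde{\mathcal O}(\phi\beta+n^{-1/2})$, in place of $\sqrt{\phi\beta}+n^{-1/2}$.

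The proof is in Section 5. It reveals the sample gradually and rests on two observations.

1. If $N$ points are still hidden, the score is already determined to within about $\beta\sqrt N$.
2. Only points this close to the threshold have an undecided label. The others can be revealed at the price of an ordinary sampling error. This lowers $N$, which narrows the undecided band further.

Splitting the sample into blocks and conditioning outside a block is the technique of [FV19]. Counting only the samples whose label is undecided is used in margin-based active learning ([BBZ07]) and in the analysis of alternating minimization ([GR20]). The new step is to condition on everything outside an adaptively chosen band, in a way that leaves the points inside it i.i.d.

Under uniform stability, the bound also applies to the training error $R_{\rm tr}=\frac1n\sum_i\mathbf 1\{g(S,Z_i)\le0\}$.

**Corollary 1.** *If $g$ is uniformly $\beta$-stable, then with probability at least $1-\delta$,*
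$$|R-R_{\rm tr}|\le C\sqrt{\frac{\log(1/\delta)}n}+\frac Cn\sum_{i=1}^n\min\Big\{1,\frac{\beta\log(n/\delta)}{|g(S,Z_i)|}\Big\}.$$

*Proof.* If $|u-u'|\le\beta$, then $\psi(u')\le2\psi(u)$ and $|\mathbf 1\{u\le0\}-\mathbf 1\{u'\le0\}|\le\psi(u)$. Take $u=g(S,Z_i)$ and $u'=m_i$, and apply Theorem 1. ∎

Since $\psi(u)\le\mathbf 1\{|u|\le\gamma\}+\beta L/\gamma$, this implies (2), up to constants, for all $\gamma$ simultaneously.

Theorem 1 also recovers the bound of [FV19], in its deletion form. Given a uniformly $\beta$-stable loss $\ell(S,z)\in[0,1]$, attach to each point an independent uniform variable $u\in[0,1]$, and use the score $u-\ell(S,z)$. Then $F(0)$ is the expected loss, and (3) holds with $\phi=2$. By Hoeffding's inequality, $\widehat F(0)$ is within $\beta+\mathcal O(\sqrt{\log(1/\delta)/n})$ of the training loss with probability $1-\delta$.

### 3.1 A Matching Lower Bound

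One might hope that margins much larger than $\beta$ cost exponentially little. This is false, and the decay of $\psi$ is the correct one.

**Theorem 2.** *Let $\delta\le e^{-42}$, and let $\gamma=k\beta$ for an integer $k$ with $\log(1/\delta)\le k\le\sqrt{n\log(1/\delta)/40}$. There are a distribution and a uniformly $\beta$-stable score such that, with probability at least $\delta$, all test and LOO margins have absolute value $\gamma$ and*
$$R-\widehat R\ge\frac{\beta\log(1/\delta)}{40\,\gamma}.$$

If also $\delta\le1/n$, the right side is at least $\max\{M(0),\widehat M(0)\}/80$. Up to constants, the range of $k$ is the whole range in which this term lies between the sampling error and $1$.

### 3.2 All Thresholds at Once

The next result is an analogue of the Dvoretzky–Kiefer–Wolfowitz inequality for the dependent variables $m_1,\ldots,m_n$.

**Theorem 3.** *Suppose that Assumption 1 holds with $q\ge4L$. With probability at least $1-\delta$,*
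$$\sup_t|\widehat F(t)-F(t)|\le C\sqrt{L/n}+C\sup_tM(t).$$

In regression, take $g(S,(x,y))=|y-f_S(x)|$. For $\alpha\in(0,1)$, the jackknife prediction interval is $f_S(x)\pm\widehat Q$, where $\widehat Q$ is the $\lceil(1-\alpha)n\rceil$-th smallest $m_i$. Its coverage given the training set is $F(\widehat Q)$.

**Corollary 2.** *Suppose that $\|f_S(x)-f_{S^i}(x)\|_{4L}\le\beta$ for all $i$, and that the conditional density of $y$ given $x$ is at most $\phi$. With probability at least $1-\delta$, simultaneously for all $\alpha$,*
$$|F(\widehat Q)-(1-\alpha)|\le C\sqrt{L/n}+C\phi\beta L\log n.$$

*Proof.* The score satisfies Assumption 1, and $F$ has density at most $2\phi$. Also $\widehat F(\widehat Q-)\le1-\alpha\le\widehat F(\widehat Q)$. Apply Theorem 3 and (3). ∎

The earlier stability-based guarantees of this kind that we know either have a failure probability polynomial in the stability ([SL23], [LB25]) or depend on the number of parameters ([PX24]).

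## 4 LINEAR CLASSIFIERS IN HIGH DIMENSION

Let $x\in\mathbb R^d$ and $y\in\{\pm1\}$, and let $\ell$ be the hinge or the logistic loss. For a sample $T$ and $\lambda>0$, define
$$\theta_T=\operatorname*{argmin}_\theta\ \frac1n\sum_{(x,y)\in T}\ell(y\langle\theta,x\rangle)+\frac\lambda2\|\theta\|^2,\qquad g(T,(x,y))=y\langle\theta_T,x\rangle.$$
The factor $1/n$ stays fixed when points are deleted. The law of $y$ given $x$ is arbitrary.

**Assumption 2.** *For every unit vector $u$, the variable $\langle u,x\rangle$ has density at most $K$, and $\mathbb E\exp(\langle u,x\rangle^2/K^2)\le2$.*

**Theorem 4.** *Suppose that Assumption 2 holds, and put $\kappa=1+(1+d/n)/\lambda$. The following hold with $C$ depending only on $K$.*

*(a) If $\min\{n,d\}\ge CL$, then with probability at least $1-2\delta$,*
$$|\widehat R-R|\le\frac{C\kappa L^{3/2}\log n}{\sqrt n}.$$

*(b) Suppose also that every two-dimensional orthogonal projection of $x$ has density at most $Ke^{-\|u\|/K}$ at the point $u$. If $\min\{n,d\}\ge C\log n$, then*
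$$\mathbb E(\widehat R-R)^2\le C\kappa^2/n.$$

Both parts apply, for example, to mixtures of Gaussians whose means have bounded norm and whose covariance eigenvalues are bounded above and below. When $d\asymp n$ and $\lambda$ is fixed, $\kappa$ is bounded. LOO then attains the rate of an independent test set of size $n$.

Theorems 2, 3 and 4 are proved in the supplementary material.

## 5 PROOF OF THEOREM 1

Replacing $g$ by $g-t$, we assume $t=0$. We attach to each point an independent uniform mark in $[0,1]$. The score ignores the marks, which serve only to break ties. Put
$$N_j=n2^{-j},\qquad r_j=C_0\beta\sqrt{LN_j},\qquad C_0=5e^9,$$
and let $J$ be the largest integer with $N_J\ge2^{17}L$. If $n<2^{17}L$, then $\log(1/\delta)/n$ is bounded below by a universal constant and the theorem is trivial. So we assume $J\ge0$.

**The revealing tree.** We build a ternary tree of depth $J$. It has at most $4^J\le n^2$ nodes. A node $v$ carries a deterministic index set $I_v$, a $\sigma$-field $\mathcal F_v\subseteq\sigma(S)$, and an $\mathcal F_v$-measurable *band* $B_v$ whose mass $h_v=P(B_v)$ is deterministic. Its *active set* is $A_v=\{i\in I_v:Z_i\in B_v\}$. We maintain the following property.

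> $(\star)$ The set $A_v$ and the points $(Z_i)_{i\notin A_v}$ are $\mathcal F_v$-measurable. Given $\mathcal F_v$, the points $(Z_i)_{i\in A_v}$ are i.i.d. from $P(\cdot\mid B_v)$. Unconditionally, the indicators $\mathbf 1\{i\in A_v\}$, $i\in I_v$, are i.i.d. Bernoulli$(h_v)$.

At the root, $I_v=[n]$, the band is the whole space, and $\mathcal F_v$ is trivial. At any node, let
$$\mu_v(z)=\mathbb E[g(S,z)\mid\mathcal F_v],$$
obtained by integrating out the active points. This exists for almost every $z$. Indeed, replacing points one at a time shows that $g(S,Z)-g(S',Z)$ is integrable for an independent copy $S'$ of $S$, and Fubini's theorem applies.

Let $B_v^-$ be the half of $B_v$ on which $|\mu_v|$ is smallest, with ties broken by the marks. Thus $P(B_v^-)=h_v/2$, and there is a number $\rho_v$ with $|\mu_v|\le\rho_v$ on $B_v^-$ and $|\mu_v|\ge\rho_v$ on $B_v\setminus B_v^-$. The children of $v$ are as follows.

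- The two *split children* keep the band $B_v$. They divide $I_v$ into two parts whose sizes differ by at most one. Each child adds to $\mathcal F_v$ all the points of the other part.
- The *shrink child* keeps $I_v$ and has band $B_v^-$. It adds to $\mathcal F_v$ the indices and values of the active points that fall outside $B_v^-$.

Splitting preserves $(\star)$ by conditional independence. Shrinking preserves it because $B_v^-$ is $\mathcal F_v$-measurable. Given $\mathcal F_v$, each active point stays active independently with probability $1/2$, and those that stay are i.i.d. from $P(\cdot\mid B_v^-)$.

A node reached by $a$ splits and $j-a$ shrinks has $h_v=2^{a-j}$, and $|I_v|$ is $n2^{-a}$ rounded up or down. Hence, at depth $j$,
$$N_j/2\le|I_v|h_v\le2N_j,\qquad h_v\ge N_j/n\ge8/n.\tag{4}$$

We need two lemmas, whose proofs are in the supplementary material. The first says that $\mu_v$ predicts both the test scores and the active LOO scores.

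**Lemma 1.** *Let $v$ have depth $j$, and let $\mathcal G_v=\{|A_v|\le4N_j\}$. Then*
$$\mathbb P\big(\mathcal G_v,\ |g(S,Z)-\mu_v(Z)|>r_j\big)\le e^{-8L},$$
*and for every $i$,*
$$\mathbb P\big(\mathcal G_v,\ i\in A_v,\ |m_i-\mu_v(Z_i)|>r_j\big)\le ne^{-8L}.$$

The second controls the sampling error $\nu_v(E)=|\{i\in I_v:Z_i\in E\}|-|I_v|P(E)$.

**Lemma 2.** *Let $v$ have depth $j$, let $E\subseteq B_v$ be $\mathcal F_v$-measurable, and let $0<s\le N_j/6$. With probability at least $1-4e^{-s}$, the event $\mathcal G_v$ holds and $|\nu_v(E)|\le4\sqrt{sN_j}$.*

**The good event.** For a node $v$ of depth $j=j(v)$, define
$$E_v=\{z\in B_v\setminus B_v^-:\mu_v(z)\le0\},\qquad E_v'=\{z\in B_v:|\mu_v(z)|\le8r_j\}.$$
Let $\mathcal X=\bigcup_v\{z:|g(S,z)-\mu_v(z)|>r_{j(v)}\}$. Consider three statements.

1. At every node $v$, we have $|A_v|\le4N_j$, and both $|\nu_v(E_v)|$ and $|\nu_v(E_v')|$ are at most $4\sqrt{8LN_j}$.
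2. For every $j$, the node $v$ reached by $j$ shrinks and no splits satisfies $|\nu_v(E_v)|\le4\sqrt{N_j\log(2^{j+4}/\delta)}$.
3. We have $P(\mathcal X)\le1/n$, and $|m_i-\mu_v(Z_i)|\le r_j$ for every $v$ and every $i\in A_v$.

By Lemma 2, statement 1 fails with probability at most $8n^2e^{-8L}\le\delta/4$. Statement 2 fails with probability at most $\sum_j4\delta2^{-j-4}\le\delta/2$. By Lemma 1 and Markov's inequality, the probability that statement 1 holds and statement 3 fails is at most $(n^3+n^4)e^{-8L}\le\delta/4$.

From now on we assume all three. The rest of the argument is deterministic, so our route through the tree may depend on $S$.

**Descending the tree.** Let $\omega(r)=P\{z:|g(S,z)|\le r\}$ and $\widehat\omega(r)=|\{i:|m_i|\le r\}|/n$. We select families $\mathcal V_0,\ldots,\mathcal V_J$ of nodes, starting with the root. The nodes of $\mathcal V_j$ have depth $j$ and a common band mass $h_j$, and their index sets partition $[n]$.

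For $j<J$, call $j$ a *shrink step* if $\omega(7r_j)<h_j/4$, and a *split step* otherwise. Let $\mathcal V_{j+1}$ consist of all the children of the corresponding kind. Then $|\mathcal V_j|=nh_j/N_j$.

Define
$$\mathcal D(I,B)=\sum_{i\in I}\mathbf 1\{Z_i\in B,\ m_i\le0\}-|I|\,P\{z\in B:g(S,z)\le0\}.$$
This quantity is additive in $I$ and in $B$. Therefore
$$n\big(\widehat F(0)-F(0)\big)=\sum_{j\text{ shrink}}\ \sum_{v\in\mathcal V_j}\mathcal D(I_v,B_v\setminus B_v^-)+\sum_{v\in\mathcal V_J}\mathcal D(I_v,B_v).\tag{5}$$

Consider a shrink step $j$ and a node $v\in\mathcal V_j$. We have
$$P\{|\mu_v|\le6r_j\}\le\omega(7r_j)+1/n<h_j/2,$$
so $\rho_v>6r_j$. It follows that
$$z\in(B_v\setminus B_v^-)\setminus\mathcal X\ \Longrightarrow\ |g(S,z)|>5r_j\ \text{ and }\ g(S,z)\text{ has the sign of }\mu_v(z).\tag{6}$$
Likewise, $m_i$ has the sign of $\mu_v(Z_i)$ whenever $i\in I_v$ and $Z_i\in B_v\setminus B_v^-$. Hence
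$$|\mathcal D(I_v,B_v\setminus B_v^-)|\le|\nu_v(E_v)|+|I_v|/n.\tag{7}$$

Put $w_j=h_j\sqrt{L/N_j}$, which is at least $1/n$ by (4). After division by $n$, a shrink step contributes to (5) at most
$$\frac{h_j}{N_j}\cdot4\sqrt{8LN_j}+\frac1n\le13w_j.$$
Each term of the last sum in (5) has absolute value at most $4N_J$. Since $N_J<2^{18}L$, that sum contributes at most $4h_J\le Cw_J$.

**Summing the contributions.** Group the shrink steps, together with the index $J$, into maximal runs of consecutive integers. A shrink step divides $w_j$ by $\sqrt2$, and a split step multiplies it by $\sqrt2$. So a run that follows a split step $j$ contributes at most $Cw_j$ in total.

The only other possible run starts at $0$, and its nodes involve no splits. By statement 2 and (7), it contributes at most
$$\frac5n\sum_{j\ge0}\sqrt{N_j\log(2^{j+4}/\delta)}+\frac{4N_J}n\le C\sqrt{\frac{\log(1/\delta)}n}.$$
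Here we used $N_J\le CL$ and $\log2\le\log(1/\delta)\le n$. We conclude that
$$|\widehat F(0)-F(0)|\le C\sqrt{\frac{\log(1/\delta)}n}+C\sum_{j\text{ split}}h_j\sqrt{L/N_j}.\tag{8}$$

**Paying for the split steps.** We claim that every split step $j$ satisfies
$$h_j\le16\min\{\omega(9r_j),\widehat\omega(9r_j)\}.\tag{9}$$
The bound in terms of $\omega$ follows from the definition of a split step.

For the other bound, let $W=\{z:|g(S,z)|\le7r_j\}\setminus\mathcal X$. Then $P(W)\ge h_j/4-1/n\ge h_j/8$. By (6), a point outside $\mathcal X$ that left a band at an earlier step $j'$ satisfies
$$|g(S,z)|>5r_{j'}\ge5\sqrt2\,r_j>7r_j.$$
Thus $W\subseteq B_v$, and so $W\subseteq E_v'$, for every $v\in\mathcal V_j$. By statement 1, (4) and $N_j\ge2^{17}L$,
$$|\{i\in I_v:Z_i\in E_v'\}|\ge|I_v|h_j/8-N_j/32\ge|I_v|h_j/16.$$
Each of these indices has $|m_i|\le9r_j$ by statement 3. Summing over $v\in\mathcal V_j$ proves (9).

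Finally, for every real $u$,
$$\sum_{j=0}^J\sqrt{L/N_j}\ \mathbf 1\{|u|\le9r_j\}\le C\psi(u).\tag{10}$$
To see this, note that the nonzero terms grow geometrically. The last of them is at most $1$, and it equals $C_0\beta L/r_j\le9C_0\beta L/|u|$.

Insert (9) into (8). Integrating (10) against the law of the test score given $S$ bounds the resulting sum by $CM(0)$. Averaging (10) over $m_1,\ldots,m_n$ bounds it by $C\widehat M(0)$. This proves the theorem. ∎

## 6 CONCLUSION

For a stable score, the error of LOO under the zero-one loss is governed by the average inverse margin. When the margins have a bounded density, the discontinuity of the loss costs at most logarithmic factors. Our constants are large and have not been optimized.

Two questions remain. For constant $\delta$, can the factor $\log(n/\delta)$ in $\psi$ be lowered to the $\log(1/\delta)$ of Theorem 2? And what is the right bound when the score is stable only in a fixed low moment?

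## SUPPLEMENTARY MATERIAL

### A.1 Proof of Lemma 1

We use the following inequality from [Rio09]. For martingale differences $d_1,\ldots,d_N$ and $q\ge2$,
$$\Big\|\sum_id_i\Big\|_q^2\le(q-1)\sum_i\|d_i\|_q^2.\tag{11}$$

Let $\xi_i=g(S,Z)-g(S^i,Z)$ and $\Gamma=\max_i|\xi_i|$. Then $\|\Gamma\|_L\le n^{1/L}\beta\le e\beta$.

Condition on $\mathcal F_v$ and $Z$. By $(\star)$, the score $g(S,Z)$ is a function of $|A_v|$ independent variables, and its mean is $\mu_v(Z)$. Let $\mathbb E_i$ integrate out the active point $Z_i$. The Doob martingale difference for $Z_i$ is a conditional expectation of
$$g(S,Z)-\mathbb E_i\,g(S,Z)=\xi_i-\mathbb E_i\xi_i.$$
Its conditional norm of order $L$ is therefore at most twice that of $\Gamma$. By (11),
$$\mathbb E\big[|g(S,Z)-\mu_v(Z)|^L\mid\mathcal F_v,Z\big]\le\big(2\sqrt{L|A_v|}\big)^L\,\mathbb E[\Gamma^L\mid\mathcal F_v,Z].$$
So $Y=(|g(S,Z)-\mu_v(Z)|+\Gamma)\mathbf 1_{\mathcal G_v}$ satisfies
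$$\|Y\|_L\le5e\beta\sqrt{LN_j}=e^{-8}r_j.$$
Markov's inequality gives $\mathbb P(Y>r_j)\le e^{-8L}$, which implies the first claim.

For the second claim, condition on $\mathcal F_v$ and suppose that $i\in A_v$. Then $Z_i$ is independent of $S^i$, and its density with respect to $P$ is at most $1/h_v\le n$. The probability in question is therefore at most
$$n\,\mathbb P\big(\mathcal G_v,\ |g(S^i,Z)-\mu_v(Z)|>r_j\big)\le n\,\mathbb P(Y>r_j).\qquad∎$$

### A.2 Proof of Lemma 2

By $(\star)$ and (4), $|A_v|$ is binomial with mean $a\in[N_j/2,2N_j]$. Since $3s\le a$, Chernoff's inequality gives $\big||A_v|-a\big|\le\sqrt{3as}$ with probability at least $1-2e^{-s}$. In that case $|A_v|\le2a\le4N_j$.

Given $\mathcal F_v$, the number of active points in $E$ is binomial with parameters $|A_v|$ and $p=P(E)/h_v$. By Hoeffding's inequality, it is within $\sqrt{s|A_v|/2}$ of $p|A_v|$ with probability at least $1-2e^{-s}$. Since $pa=|I_v|P(E)$, on both events
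$$|\nu_v(E)|\le(\sqrt2+\sqrt6)\sqrt{sN_j}\le4\sqrt{sN_j}.\qquad∎$$

### A.3 Proof of Theorem 2

We select the empirically best of many useless classifiers and scale it by its lead over the runner-up. The lead acts as a distance to instability, as in [TS13].

Put $\eta=\log(1/\delta)/(40k)$. The hypotheses give $\eta\le1/40$ and $1/\eta\le k\le\eta n$. Let $p(\cdot)$ be the mass function of the Binomial$(n,1/2)$ law, and let $G(b)=\sum_{b'\ge b}p(b')$. Set $a=\lceil n/2+\eta n\rceil$ and $H=\lceil1/G(a)\rceil$. Then $G(a)\le1/2$ and $H\ge2$.

Let $P$ be uniform on $\{\pm1\}^H$. For a sample $T$, let $X_l(T)$ count the points whose $l$-th coordinate is $+1$. Let $l(T)$ be the first maximizer of these counts, and let $\Delta(T)$ be the difference between the two largest counts. Define
$$g(T,z)=\beta\min\{\Delta(T),k\}\,z_{l(T)}.$$
One deletion changes $\Delta$ by at most $1$. If it changes the maximizer, the two values of $\Delta$ sum to at most $1$. So $g$ is uniformly $\beta$-stable.

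Consider the event that one count $X_l(S)$ is at least $a+k$ and all the others are below $a$. On this event $\Delta(S)\ge k+1$, so every $S^i$ has the same maximizer and $\Delta(S^i)\ge k$. All margins then have absolute value $\gamma$. Moreover, $R=1/2$ and $\widehat R\le1/2-\eta$. The probability of the event is
$$H\,G(a+k)\,(1-G(a))^{H-1}\ge\frac{G(a+k)}{4G(a)}.$$

It remains to bound this ratio, using $p(b+1)/p(b)=(n-b)/(b+1)$. For $b\ge a$, the latter is at most $1-2\eta$, so $G(a)\le p(a)/(2\eta)$. For $b+1\le a+k+1/\eta$, we have $b+1\le n/2+4\eta n$, and so
$$\frac{p(b+1)}{p(b)}\ge\frac{1-8\eta}{1+8\eta}\ge e^{-20\eta}.$$
Keeping the first $\lfloor1/\eta\rfloor+1$ terms of $G(a+k)$ gives $G(a+k)\ge p(a)e^{-20\eta k-20}/\eta$. The event therefore has probability at least $\frac12e^{-20}\sqrt\delta\ge\delta$. ∎

### A.4 Proof of Theorem 3

We may assume $L\le n$. Write $M^*=\sup_tM(t)$ and $\mu(z)=\mathbb E\,g(S,z)$. Applying (11) to the Doob martingale of the whole sample gives
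$$\|g(S,Z)-\mu(Z)\|_{4L}\le4\beta\sqrt{Ln}\le4n\beta.$$
By two applications of Markov's inequality, with probability at least $1-ne^{-4L}\ge1-\delta/2$,
$$P\{z:|g(S,z)-\mu(z)|>11n\beta\}\le1/n.\tag{12}$$

Let $u_k$, for $k\in[n-1]$, be the $k/n$ quantiles of $\mu(Z)$. Any open interval containing no $u_k$ has probability at most $1/n$ under the law of $\mu(Z)$. Consider the deterministic grid
$$\{u_k+l\beta:\ k\in[n-1],\ l\in\mathbb Z,\ |l|\le11n\},$$
which has at most $22n^2$ points.

Apply Theorem 1 at each grid point with failure probability $\delta/(44n^2)$. This is allowed because $\log(44n^3/\delta)\le4L$. With probability at least $1-\delta/2$, we get $|\widehat F-F|\le C\sqrt{L/n}+CM^*$ on the grid. The same bound holds trivially at $\pm\infty$, which we add to the grid.

Let $t'<t''$ be consecutive grid points. If $t''-t'\le\beta$, then $F(t'')-F(t')\le M^*$. Otherwise, the interval $(t'-11n\beta,\,t''+11n\beta)$ contains no $u_k$. By (12), the test score then lies in $(t',t'')$ with probability at most $2/n$. An atom at $t''$ has mass at most $M^*$.

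In both cases $F(t'')-F(t')\le M^*+2/n$. Monotonicity of $F$ and $\widehat F$ extends the bound to all $t$. ∎

### A.5 Proof of Theorem 4

Constants may now depend on $K$. Call an event *likely* if it fails with probability at most $Ce^{-c\min\{n,d\}}$.

Let $X$ have $m$ independent rows distributed as $x$. Assumption 2 gives $\mathbb E\exp(\|Xu\|^2/K^2)\le2^m$ for every unit vector $u$. A union bound over a $1/2$-net of size $5^d$ yields
$$\mathbb P\big(\|X\|^2>C(m+d+s)\big)\le e^{-s}\qquad(s\ge0).\tag{13}$$

**Stability.** The objective is $\lambda$-strongly convex and $\ell$ is $1$-Lipschitz. Adding a point $(x,y)$ to $T$ therefore moves $\theta_T$ by at most $\|x\|/(\lambda n)$. By Assumption 2 and (13) with $m=1$, if $L\le d$, then Assumption 1 holds with
$$q=L,\qquad\beta=C\sqrt{Ld}/(\lambda n).$$

**Bounding $\|\theta_T\|$ from below.** Let $T$ be an i.i.d. sample whose size is between $n-2$ and $n$. We claim that the following event is likely:
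$$\|\theta_T\|\ge\tau:=\frac{c\sqrt{d/n}}{\lambda\kappa}.\tag{14}$$

Put $v=\frac1n\sum_Tyx$ and $\Sigma=\frac1n\sum_Txx^\top$. Both losses satisfy $0\le\ell(u)-\ell(0)+au\le u^2$, with $a=1$ for the hinge loss and $a=1/2$ for the logistic loss. So the objective at $\theta$, minus its value at $0$, lies between
$$-a\langle\theta,v\rangle\qquad\text{and}\qquad-a\langle\theta,v\rangle+(\|\Sigma\|+\lambda/2)\|\theta\|^2.$$
Comparing the first expression at $\theta_T$ with the minimum of the second gives
$$\|\theta_T\|\ge\frac{a\|v\|}{4\|\Sigma\|+2\lambda}.$$
By (13), it is likely that $\|\Sigma\|\le C(1+d/n)$. It remains to show that $\|v\|\ge c\sqrt{d/n}$ is likely.

For an independent copy $v'$ of $v$, we have $\mathbb P(\|v\|\le s)^2\le\mathbb P(\|v-v'\|\le2s)$. The vector $n(v-v')$ has the law of $U\sigma$, where $U$ has columns $y_ix_i-y_i'x_i'$ and $\sigma$ is a vector of independent uniform signs.

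Each entry of $U$ has density at most $2K$. By Markov's inequality, with probability at least $1/2$, at least half the entries of a given column exceed $1/(16K)$ in absolute value. The columns are independent, so the Frobenius bound $\|U\|_F^2\ge cnd$ is likely. So is $\|U\|^2\le C(n+d)$, by (13). By [RV13, Theorem 2.1],
$$\mathbb P\Big(\big|\|U\sigma\|-\|U\|_F\big|>s\ \Big|\ U\Big)\le2e^{-cs^2/\|U\|^2}.$$
Taking $s=\|U\|_F/2$ proves (14).

**Part (a).** On the event (14) for $T=S$, inequality (3) holds at $t=0$ with $\phi=2K/\tau$. Then $\phi\beta\le C\kappa\sqrt{L/n}$, and Theorem 1 gives the claim.

**Part (b).** By (13), it is likely that $\|x\|\le C_1\sqrt d$, for a suitable constant $C_1$. Adding such a point moves $\theta_T$ by at most $\Delta=C_1\sqrt d/(\lambda n)$. Put $\varepsilon=\Delta/\tau\le C\kappa/\sqrt n$.

For fixed vectors with $\|\theta\|\ge\tau$ and $\|w\|\le\Delta$, and for $s\ge0$, we have
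$$\mathbb P\big(s\le|\langle\theta,x\rangle|\le|\langle w,x\rangle|\big)\le C\varepsilon e^{-cs/\Delta}.\tag{15}$$
Indeed, project $x$ onto a plane containing $\theta$ and $w$. On this event, the projection has norm at least $s/\Delta$, and its direction lies in a set of angles of measure at most $C\varepsilon$. Integrating the density bound in polar coordinates gives (15).

Write $\chi(T,z)=\mathbf 1\{g(T,z)\le0\}$, and let $\mathbb E_i$ integrate $Z_i$ against $P$. If the predictions of $\theta$ and $\theta+w$ differ at $x$, then $|\langle\theta,x\rangle|\le|\langle w,x\rangle|$. So (15) with $s=0$ shows that, for each $i$, it is likely that $|\mathbb E_i\chi(S^i,Z_i)-R|\le C\varepsilon$. With $G_i=(1-\mathbb E_i)\chi(S^i,Z_i)$, symmetry gives
$$\mathbb E(\widehat R-R)^2\le\frac2n+2|\mathbb E\,G_1G_2|+C\varepsilon^2+Ce^{-c\min\{n,d\}}.\tag{16}$$

We bound the covariance by centering twice, as in [FV18]. Let $T=(Z_3,\ldots,Z_n)$, and let $b_i=\chi(S^i,Z_i)-\chi(T,Z_i)$ for $i=1,2$. The variable $(1-\mathbb E_1)\chi(T,Z_1)$ does not depend on $Z_2$, so it is orthogonal to anything centered in $Z_2$. The same holds with the indices exchanged. Hence
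$$\mathbb E\,G_1G_2=\mathbb E\big[(b_1-\mathbb E_1b_1)(b_2-\mathbb E_2b_2)\big].$$

Replace $b_1$ by $\tilde b_1=b_1\mathbf 1\{\|\theta_T\|\ge\tau,\ \|x_2\|\le C_1\sqrt d\}$, and replace $b_2$ symmetrically. This changes the expectation by at most $Ce^{-c\min\{n,d\}}$. By (15), $\mathbb E_i|\tilde b_i|\le C\varepsilon$ pointwise. So three of the four terms in the expanded product have expectation at most $C\varepsilon^2$ in absolute value.

The fourth term is $\tilde b_1\tilde b_2$. Put $s_i=|\langle\theta_T,x_i\rangle|$. By symmetry, and then by (15) conditionally on $T$ and $Z_2$,
$$\mathbb E|\tilde b_1\tilde b_2|\le2\,\mathbb P(s_2\le s_1,\ \tilde b_1\ne0)\le C\varepsilon\,\mathbb E\big[e^{-cs_2/\Delta}\mathbf 1\{\|\theta_T\|\ge\tau\}\big]\le C\varepsilon^2.$$
The last step uses that, given $T$ with $\|\theta_T\|\ge\tau$, the density of $s_2$ is at most $2K/\tau$. Substituting in (16) and using $\min\{n,d\}\ge C\log n$ completes the proof. ∎
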